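# Semi-supervised Inverse Entropic Optimal Transport with Linear Costs Has a Sharp Computational–Statistical Gap, Assuming Pseudorandom Functions in NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse entropic optimal transport learns a conditional distribution from a few paired samples and many unpaired ones. We determine how many pairs a polynomial-time method needs in the worst case. Suppose that the marginals are known, the regularization is $\varepsilon\le1$, and the true cost belongs to a bounded family that is affine in $d$ parameters. With $P\ge d$ pairs and unlimited time, a standard argument gives KL risk $O(d\log(eP/\varepsilon)/P)$.

We construct an algorithm with risk $O(d\log(eP)/(\varepsilon P))$ for arbitrary marginals. It makes polynomially many calls to a forward transport solver. On finite spaces it runs in polynomial time, and polynomially many unpaired samples can replace the marginals.

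We then show that the factor $1/\varepsilon$ cannot be removed, although the inverse problem is convex. Assume pseudorandom functions in NC¹ that are secure against polynomial-size circuits, and let $d$, $1/\varepsilon$ and $P$ be polynomially related. Then no polynomial-time learner beats the rate $\min\{1,d/(\varepsilon P)\}$ by a polynomial factor, even for bilinear costs. For learners that must return a cost from the given family, the exponent of $1/\varepsilon$ is optimal unless NP = RP.

## 1. Introduction

In domain translation, matched examples $(x,y)\sim\pi^*$ are expensive, while separate samples of $x$ and $y$ are cheap. Persiianov et al. (2024) proposed a likelihood loss, EBiEOT, that uses both kinds of data, and identified it with inverse entropic optimal transport (EOT). Pairs enter their loss only through the transport cost, and unpaired data determine the potentials. They asked how much each kind of data contributes, and observed that few pairs can be enough.

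There is a simple reason to expect this. Once the marginals are known, a $d$-parameter family of costs gives a $d$-parameter family of plans. Roughly $d\log(1/\varepsilon)$ pairs then determine the plan, however complicated the marginals are. This remains true at small $\varepsilon$, where the translation is nearly deterministic. For linear costs the loss is also convex, so one expects no computational obstacle. This leads to the question: *can an efficient algorithm realize the full saving in pairs that unpaired data make possible?*

We show that it cannot, under a standard cryptographic assumption, and we find the best saving that it can realize. Our **main contributions**, all for bounded affine cost families, are:

1. We give a one-pass algorithm with KL risk $O(d\log(eP)/(\varepsilon P))$ when the marginals are known and the model is correct. It needs no smoothness, curvature or identifiability. An oracle inequality covers misspecification and finite unpaired samples (§3.2).
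2. We prove a matching lower bound in $d$, $\varepsilon$ and $P$ jointly, up to subpolynomial factors, assuming pseudorandom functions in NC¹. It applies to every polynomial-time learner, whatever generative model it returns (§3.3).
3. We prove that recovering a cost from $\mathrm{poly}(d)\,\varepsilon^{-(1-\kappa)}$ pairs is NP-hard under randomized reductions, for each fixed $\kappa\in(0,1)$. If the pairs miss a vanishing fraction of the source domain, it stays hard for any polynomial number of pairs (§3.3).

With known marginals and a small constant target error, the worst-case picture is as follows.

| Method | Number of pairs |
|---|---|
| Unlimited computation | $O(d\log(ed/\varepsilon))$ |
| Best polynomial-time method (conditional lower bound) | $d/\varepsilon$, up to subpolynomial factors |
| Minimizing the EBiEOT loss | $\Omega(1/\varepsilon^2)$, already for $d=1$ |

**Notations.** The marginals of $\pi^*$ are $\mu$ and $\nu$, and $z=(x,y)$. The Euclidean unit ball is $\mathbb B$, and $\|v\|_S^2=v^\top Sv$. The squared Hellinger distance $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ satisfies $H^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

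## 2. Background

### 2.1. Semi-supervised Domain Translation

We observe $P$ independent pairs $z_1,\dots,z_P\sim\pi^*$. Independently of them, we observe $Q$ samples from $\mu$ and $R$ samples from $\nu$, with empirical measures $\hat\mu$ and $\hat\nu$. *Known marginals* means $\hat\mu=\mu$ and $\hat\nu=\nu$. The risk of a conditional model is

$$\mathcal R(\hat\pi)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\hat\pi(\cdot|x)\big).$$

We identify $\hat\pi$ with the joint law $\mu(dx)\hat\pi(dy|x)$.

**Assumption 2.1 (Model class).** We have $0<\varepsilon\le1$. The set $\Theta\subset\mathbb R^d$ is compact and convex, with $\mathbb B\subset\Theta\subset\sqrt d\,\mathbb B$. The measurable costs $c_\theta=\phi_0+\langle\theta,\phi\rangle$ satisfy $|c_\theta|\le1$ for all $\theta\in\Theta$. The class $\mathcal F$ is a convex set of measurable potentials $f:\mathcal Y\to[-1,1]$, and $\rho$ is a probability measure on $\mathcal Y$.

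These conditions imply $\|\phi\|\le1$. Following Persiianov et al. (2024), we use the model

$$\pi^{\theta,f}(dy|x)=e^{(f(y)-c_\theta(x,y)-u^{\theta,f}(x))/\varepsilon}\rho(dy),\qquad u^{\theta,f}(x)=\varepsilon\log\int e^{(f(y)-c_\theta(x,y))/\varepsilon}\rho(dy).$$

Note that $|u^{\theta,f}|\le2$. Their empirical loss, multiplied by $\varepsilon$, is

$$\frac1P\sum_{t=1}^Pc_\theta(z_t)+\hat U(\theta,f),\qquad \hat U(\theta,f)=\mathbb E_{\hat\mu}u^{\theta,f}-\mathbb E_{\hat\nu}f.\tag{1}$$

Let $U$ be the same expression as $\hat U$ with the true marginals. The approximation error and the unpaired sampling error are

$$\mathcal R^\circ=\inf_{\Theta\times\mathcal F}\mathcal R(\pi^{\theta,f}),\qquad \gamma=\sup_{\Theta\times\mathcal F}|\hat U-U|.$$

A *forward solver* takes $\theta$ and returns a minimizer $f_\theta$ of $\hat U(\theta,\cdot)$, the function $u_\theta=u^{\theta,f_\theta}$, and the value $\hat U(\theta)=\hat U(\theta,f_\theta)$. We assume that such a minimizer exists and depends measurably on $\theta$. The solver uses no pairs. Since $\hat U(\theta,f)$ is jointly convex, $\hat U(\theta)$ is convex. Moreover,

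$$|\hat U(\theta)-\hat U(\theta')|\le\|c_\theta-c_{\theta'}\|_\infty.$$

### 2.2. Entropic Optimal Transport

For a bounded cost $c$, let $\pi_c$ minimize $\mathbb E_\pi c+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$. It is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form $e^{(f(y)-u(x)-c(x,y))/\varepsilon}$. Its potentials are bounded and satisfy (Nutz, 2021)

$$f(y)=-\varepsilon\log\int e^{-(u(x)+c(x,y))/\varepsilon}\mu(dx).\tag{2}$$

We write $\pi_\theta=\pi_{c_\theta}$. If $|c|\le1$, then (2) shows that $f$ can be shifted into $[-1,1]$. With known marginals we therefore take $\rho=\nu$ and let $\mathcal F$ contain all measurable functions with values in $[-1,1]$. Then $\pi^{\theta,f_\theta}=\pi_\theta$, and the forward solver is an ordinary EOT solver.

Potentials have equal integrals under any two couplings, so

$$\mathrm{KL}(\pi_c\|\pi_{c'})+\mathrm{KL}(\pi_{c'}\|\pi_c)=\frac1\varepsilon\int(c'-c)\,d(\pi_c-\pi_{c'})\le\frac{2\|c-c'\|_\infty}{\varepsilon}.\tag{3}$$

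## 3. Efficient Learning from Few Pairs

In §3.1 we derive the algorithm, in §3.2 we state its guarantee, and in §3.3 we show that the guarantee is optimal. All proofs are in Appendix A.

### 3.1. Loss Derivation

**Part I. The convex loss and its limitation.** We begin with two benchmarks. The first is the mixture argument of Yang and Barron (1999).

**Proposition 3.1 (Benchmarks).** *Let Assumption 2.1 hold, let the marginals be known, and let $\pi^*=\pi_{\theta^*}$ with $\theta^*\in\Theta$.*

*(a) Some estimator has expected risk at most $(d\log(P/\varepsilon)+4)/P$.*

*(b) There is an instance with $d=1$ on which the minimizer of (1) has expected risk at least $0.02$ whenever $P\le1/(16\varepsilon^2)$.*

The failure in (b) has a simple cause. Adding a function of $x$ and a function of $y$ to the cost leaves the plan unchanged, but changes the variance of the paired term in (1). Ideally we would add the potentials themselves, which turns the cost into the negative log-likelihood. However, the potentials are nonlinear in $\theta$, and convexity would be lost.

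**Part II. Regressing the potentials on the parameter.** Define the centered potentials

$$g_\theta(z)=u_\theta(x)-f_\theta(y)-\hat U(\theta).$$

We maintain a distribution over $\theta$ and replace $\theta\mapsto g_\theta(z)$ by its least-squares linear fit under that distribution. The fit is linear in $\theta$, so the loss stays convex. It is a linear combination of centered potentials, so it adds no bias when the marginals are known. Finally, least squares contracts $L^2$ norms, so the resulting noise is controlled by the noise of the log-likelihood, with no factor of $d$.

**Algorithm 1.** Fix $\eta>0$ and $\lambda=d/P$. Let $p_1$ be uniform on $\Theta$. For $t=1,\dots,P$:

1. Compute the mean $m_t$ and covariance $\Sigma_t$ of $p_t$.
2. Set $a_t=(\Sigma_t+\lambda I)^{-1}\,\mathrm{Cov}_{\theta\sim p_t}\big(\theta,g_\theta(z_t)\big)$.
3. Update
$$p_{t+1}(\theta)\propto p_t(\theta)\exp\Big(-\eta\big[c_\theta(z_t)+\hat U(\theta)+\langle a_t,\theta\rangle\big]\Big).$$

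Return $\hat\theta=P^{-1}\sum_tm_t$ and $\hat\pi=\pi^{\hat\theta,f_{\hat\theta}}$.

Every $p_t$ is log-concave, so steps 1 and 2 can be carried out by sampling.

### 3.2. Statistical Guarantee

**Theorem 3.2 (Oracle inequality).** *Let Assumption 2.1 hold, let $\pi^*$ be arbitrary, and let $P\ge d$ and $\alpha\in(0,1]$. Take $\eta$ to be a sufficiently small absolute constant times $\alpha$. Conditionally on the unpaired data, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(\hat\pi)\le(1+\alpha)\mathcal R^\circ+\frac C\varepsilon\left(\frac{d\log(eP)}{\alpha P}+\sqrt P\,\gamma\right).\tag{4}$$

*The bound holds for an implementation that uses $\mathrm{poly}(d,P)$ forward solves, evaluations of features and potentials, membership queries to $\Theta$, and arithmetic operations.*

The complexity of the potential class enters the estimation error only through $\gamma$, which depends on the unpaired data alone.

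**Corollary 3.3 (Correctly specified costs).** *Let the cost family satisfy Assumption 2.1, let $\pi^*=\pi_{\theta^*}$ with $\theta^*\in\Theta$, and let $P\ge d$. Algorithm 1 achieves*

$$\mathbb E\,\mathcal R(\hat\pi)\le C\,\frac{d\log(eP)}{\varepsilon P}$$

*in each of the following cases.*

*(a) The marginals are arbitrary and known. In this case $\hat\pi=\pi_{\hat\theta}$.*

*(b) The marginals are unknown, $|\mathcal X|,|\mathcal Y|\le n$, and $Q,R\ge nP^3$.*

*On finite spaces, given membership queries to $\Theta$, the running time is polynomial in the input size and $1/\varepsilon$.*

### 3.3. Computational Optimality

A *branching program* is a directed acyclic graph with a start node and two terminals, $0$ and $1$. Each nonterminal node reads one input bit and moves to the corresponding successor.

**Assumption 3.4 (Unpredictable branching programs).** There is a polynomial $s$ such that, for each $k$, there are a distribution of keys $w\in\{\pm1\}^k$ and a list of Boolean functions $F_j(w)$ with two properties.

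- Each $F_j$ has a branching program with at most $s(k)$ nodes.
- For each constant $B$ and all large $k$, no circuit of size $k^B$ predicts one of the first $k^B$ values $F_j(w)$ from the others with probability at least $2/3$.

This follows from the existence of pseudorandom functions in NC¹ that are secure against polynomial-size circuits. Indeed, NC¹ circuits have polynomial-size branching programs (Barrington, 1989). Such functions have been constructed from decisional Diffie–Hellman, from factoring, and from ring learning with errors (Naor and Reingold, 2004; Banerjee et al., 2012).

In the next theorem, a learner receives $\varepsilon$, both marginals in full, and $P$ pairs. It may return any randomized circuit that samples $\hat\pi(\cdot|x)$.

**Theorem 3.5 (Lower bound for all efficient learners).** *Let Assumption 3.4 hold. Fix $a,b,p,\kappa>0$ and set*

$$d=\lceil N^a\rceil,\qquad 1/\varepsilon=\lceil N^b\rceil,\qquad P=\lceil N^p\rceil.$$

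*For every learner running in time polynomial in its input size and $N$, and for all large $N$, there is an instance on which*

$$\mathbb E\,\mathcal R(\hat\pi)\ \ge\ \mathbb E\,H^2(\pi^*,\hat\pi)\ \ge\ N^{-\kappa}\min\Big\{1,\frac d{\varepsilon P}\Big\}.$$

*In this instance the marginals are uniform on $N^{O(1)}$ points of the $\ell_1$ unit balls of $\mathbb R^{D_x}$ and $\mathbb R^{D_y}$, with $D_xD_y\le d$. The law $\pi^*$ is the EOT plan for a cost $x^\top Ay$ with $A\in[-1,1]^{D_x\times D_y}$.*

This bilinear family satisfies Assumption 2.1. Hence, under Assumption 3.4 and up to factors $N^{o(1)}$, the polynomial-time minimax rate in $H^2$ is $\min\{1,d/(\varepsilon P)\}$, while unlimited time achieves $\min\{1,d/P\}$. The lower bound also holds for absolutely continuous marginals that are uniform on unions of small cubes (Remark A.3).

If the learner must return a cost from the family, worst-case hardness suffices.

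**Theorem 3.6 (NP-hardness with few or partially supported pairs).** *Fix $\kappa\in(0,1)$ and an integer $B\ge1$. Consider cost families satisfying Assumption 2.1 with $\Theta=[-1,1]^d$, uniform marginals on $n$ points, and $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta$.*

*Unless NP = RP, no algorithm running in time $\mathrm{poly}(n,d,1/\varepsilon)$ finds, on every instance and with probability at least $2/3$, a parameter $\hat\theta\in\Theta$ with $\mathrm{TV}(\pi_{\hat\theta},\pi^*)\le1/20$ from either of the following inputs:*

*(a) at most $d^B\varepsilon^{-(1-\kappa)}$ pairs from $\pi^*$;*

*(b) at most $(nd/\varepsilon)^B$ pairs from $\pi^*$ conditioned on $x\in S$, where $S$ is a given set with $\mu(S)\ge1-\varepsilon^{1-\kappa}$.*

By Corollary 3.3(a) and Pinsker's inequality, $O(d\varepsilon^{-1}\log(ed/\varepsilon))$ pairs from $\pi^*$ do suffice for this task. The exponent in (a) is therefore sharp.

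## 4. Related Works

**Inverse OT.** Convex estimation of linear costs goes back to Dupuy and Galichon (2014) and Galichon and Salanié (2022). Andrade et al. (2025) prove parameter recovery using local curvature. Peyré et al. (2026) bound the deviation of the bilinear loss by a dimension-dependent power of $1/\varepsilon$ divided by $\sqrt P$. Kim et al. (2026) combine paired and unpaired data nonparametrically. The use of known marginals to reduce variance is classical (Bickel et al., 1991). We know of no earlier result that determines the paired sample complexity of polynomial-time inverse EOT.

**Online learning.** Continuous exponential weights are standard (Hazan et al., 2007). Inverse-covariance loss estimates, and their analysis through log-concave tails, come from linear bandits (Dani et al., 2007; Ito et al., 2020). We apply these tools to the transport potentials.

When the potential is fixed in advance, our model is a logistic regression. There an efficient improper learner depends only logarithmically on the parameter scale (Foster et al., 2018). Theorem 3.5 shows that this fails once the potential is determined by the target marginal.

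**Hardness of learning.** Decatur et al. (1999), Servedio (2000) and Shalev-Shwartz et al. (2012) separate computational from statistical sample complexity by placing useful information in rare examples. We show that marginal constraints produce this effect even for bilinear costs. The encoding of paths by cycle covers is due to Valiant (1979). Aswani et al. (2018) prove NP-hardness for inverse optimization with noisy data. Our instances are correctly specified and become easy above a sharp sample size.

## 5. Discussion

**Contributions & Potential impact.** For bounded affine costs and known marginals, about $d/\varepsilon$ pairs suffice to learn efficiently. Under Assumption 3.4, no other loss, architecture or polynomial-time training procedure improves this by a polynomial factor in the worst case. The optimal rate is reached by adding a linear regression of the potentials to the EBiEOT loss.

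**Limitations & Future Work.** The hard marginals are engineered, and their dimension and support size grow. Regular marginals may allow faster efficient rates. The algorithm relies on log-concave sampling and has not been tested empirically. It does not cover costs that are nonlinear in their parameters. We have not optimized the number of unpaired samples or the dependence on the support size.

## A. Proofs

### A.1. Benchmarks

*Proof of Proposition 3.1.* (a) Use the uniform prior $p_1$ on $\Theta$, and let $\bar\pi_t$ be the posterior predictive after $t-1$ pairs. The set $(1-\varepsilon/P)\theta^*+(\varepsilon/P)\Theta$ has prior mass $(\varepsilon/P)^d$. On this set, (3) gives $\mathrm{KL}(\pi^*\|\pi_\theta)\le4/P$. The chain rule and Jensen's inequality yield

$$\sum_{t=1}^P\mathbb E\,\mathrm{KL}(\pi^*\|\bar\pi_t)=\mathrm{KL}\Big((\pi^*)^{\otimes P}\,\Big\|\int\pi_\theta^{\otimes P}p_1(d\theta)\Big)\le d\log(P/\varepsilon)+4.$$

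By convexity, the average of the $\bar\pi_t$ has the stated risk.

(b) Take uniform marginals on $\{\pm1\}$, $\Theta=[-1,1]$, $c_\theta=\theta(x-\varepsilon xy)/2$ and $\theta^*=0$. Then $\pi_\theta\propto e^{\theta xy/2}$. After minimization over $f$, the loss (1) is

$$\tfrac\theta2\,(\bar x-\varepsilon\,\overline{xy})+\varepsilon\log\cosh(\theta/2),$$

where bars denote averages over the pairs. If $|\bar x|\ge2\varepsilon$, the derivative never vanishes. The minimizer is then $\pm1$, with risk $\log\cosh(1/2)>0.12$.

Since $\mathbb E\bar x^2=1/P$ and $\mathbb E\bar x^4\le3/P^2$, the Paley–Zygmund inequality gives $|\bar x|\ge1/(2\sqrt P)\ge2\varepsilon$ with probability at least $3/16$. ∎

### A.2. Analysis of the Algorithm

Condition on the unpaired data. We may assume $\mathcal R^\circ<\infty$. Define

$$\ell_\theta=c_\theta+\hat U(\theta)+g_\theta,\qquad G(\theta)=\mathbb E_{\pi^*}c_\theta+\hat U(\theta),$$

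$$r(\theta)=\varepsilon\mathcal R(\pi^{\theta,f_\theta}),\qquad r^\circ=\varepsilon\mathcal R^\circ.$$

Thus $e^{-\ell_\theta/\varepsilon}$ is the conditional density of $\pi^{\theta,f_\theta}$ with respect to $\rho$. We have $|\ell_\theta|\le4$, $|G|\le4$, $|g_\theta|\le6$, and

$$|\mathbb E_{\pi^*}g_\theta|=|U(\theta,f_\theta)-\hat U(\theta,f_\theta)|\le\gamma.\tag{5}$$

Let $\theta^\circ$ minimize $G$ over $\Theta$, and put $\Delta=G-G(\theta^\circ)$. This function is convex and $2$-Lipschitz, with values in $[0,4]$.

Up to an additive constant, $\varepsilon\mathcal R(\pi^{\theta,f})$ equals $\mathbb E_{\pi^*}c_\theta+U(\theta,f)$. Replacing $U$ by $\hat U$ changes this function, and also its infimum, by at most $\gamma$. Hence

$$r(\theta)\le\Delta(\theta)+r^\circ+2\gamma.\tag{6}$$

We use the following standard comparison of second moments with KL divergence.

**Lemma A.1.** *For all $\theta,\theta'\in\Theta$, we have $\mathbb E_{\pi^*}(\ell_\theta-\ell_{\theta'})^2\le20\,(r(\theta)+r(\theta'))$.*

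*Proof.* Let $A=\log(d\pi^*/d\pi^{\theta,f_\theta})$, and define $A'$ similarly. Then $\ell_\theta-\ell_{\theta'}=\varepsilon(A-A')$ lies in $[-8,8]$, so

$$|\ell_\theta-\ell_{\theta'}|\le\min\{\varepsilon|A|,8\}+\min\{\varepsilon|A'|,8\}.$$

The function $\psi(A)=e^{-A}-1+A$ satisfies $\psi(A)\ge A^2/(2+|A|)$. Therefore

$$\min\{\varepsilon|A|,8\}^2\le\varepsilon(8+2\varepsilon)\psi(A)\le10\,\varepsilon\,\psi(A).$$

Finally, $\mathbb E_{\pi^*}e^{-A}\le1$ gives $\varepsilon\,\mathbb E_{\pi^*}\psi(A)\le r(\theta)$. ∎

We also use two published facts.

- **Log-concave moments** (Borell, 1974). There are absolute constants $c_0,C_0>0$ such that a centered log-concave real variable $X$ with $\mathrm{Var}\,X\le c_0$ satisfies $\log\mathbb Ee^X\le C_0\mathrm{Var}\,X$. Linear images of log-concave laws are log-concave.
- **Log-concave sampling** (Lovász and Vempala, 2007). Let $\Theta$ be as in Assumption 2.1, and let $V$ be convex and $\Lambda$-Lipschitz. One can sample within total variation $\zeta$ of the density proportional to $e^{-V}1_\Theta$ with $\mathrm{poly}(d,\Lambda,1/\zeta)$ operations, evaluations of $V$ and membership queries.

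*Proof of Theorem 3.2.* To cover the implementation, we allow the update to use $a_t+e_t$ in place of $a_t$, with an error $\|e_t\|\le1/(P\sqrt d)$. We write $\mathbb E_t$ for expectation given everything before round $t$.

**Step 1: the noise in one update.** Put

$$\bar\phi_t=\phi(z_t)-\mathbb E_{\pi^*}\phi,\qquad \xi_t=\bar\phi_t+a_t+e_t,\qquad S_t=\Sigma_t+\lambda I.$$

The update can then be written as

$$p_{t+1}(\theta)\propto p_t(\theta)\,e^{-\eta[\Delta(\theta)+\langle\xi_t,\theta-m_t\rangle]}.\tag{7}$$

For any $h\in L^2(p_t)$, the vector $v=S_t^{-1}\mathrm{Cov}_{p_t}(\theta,h)$ satisfies

$$\|v\|_{S_t}\le\sqrt{\mathrm{Var}_{p_t}h}.\tag{8}$$

Indeed, $\|v\|_{S_t}^2=\mathrm{Cov}_{p_t}(\langle v,\theta\rangle,h)\le\|v\|_{S_t}\sqrt{\mathrm{Var}_{p_t}h}$.

Apply (8) to $h(\theta)=\mathbb E_{\pi^*}g_\theta$. By (5), we get $\|\mathbb E_ta_t\|\le\gamma/\sqrt\lambda$. Since $\Theta$ has diameter at most $2\sqrt d$, every fixed $\theta\in\Theta$ satisfies

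$$|\mathbb E_t\langle\xi_t,\theta-m_t\rangle|\le2\sqrt P\,\gamma+2/P.\tag{9}$$

Next let $h_t(\theta)=\ell_\theta(z_t)-G(\theta)$. Up to a term independent of $\theta$, this equals $\langle\bar\phi_t,\theta\rangle+g_\theta(z_t)$. Hence $\mathrm{Cov}_{p_t}(\theta,h_t)=\Sigma_t\bar\phi_t+S_ta_t$, which gives the key identity

$$\xi_t=S_t^{-1}\mathrm{Cov}_{p_t}(\theta,h_t)+\lambda S_t^{-1}\bar\phi_t+e_t.$$

We have $\|\bar\phi_t\|\le2$, $\Sigma_t\preceq dI$, $|h_t|\le8$ and $1/P\le\lambda\le1$. Thus (8) yields

$$\|\xi_t\|_{\Sigma_t}\le\sqrt{\mathrm{Var}_{p_t}h_t}+3\sqrt\lambda\le11.\tag{10}$$

Let $D_t=\mathbb E_{p_t}\Delta$. Centering $h_t$ at $\theta^\circ$ gives

$$\mathrm{Var}_{p_t}h_t\le2\,\mathbb E_{\theta\sim p_t}\big(\ell_\theta(z_t)-\ell_{\theta^\circ}(z_t)\big)^2+2\,\mathbb E_{p_t}\Delta^2.$$

The pair $z_t$ is independent of $p_t$. Lemma A.1, inequality (6) and $\Delta^2\le4\Delta$ therefore imply

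$$\mathbb E_t\|\xi_t\|_{\Sigma_t}^2\le C\,(D_t+r^\circ+\gamma+\lambda).\tag{11}$$

**Step 2: an upper bound on the normalizers.** Let

$$Z_t=\mathbb E_{\theta\sim p_t}\,e^{-\eta[\Delta(\theta)+\langle\xi_t,\theta-m_t\rangle]}.$$

By the Cauchy–Schwarz inequality,

$$\log Z_t\le\tfrac12\log\mathbb E_{p_t}e^{-2\eta\Delta}+\tfrac12\log\mathbb E_{p_t}e^{-2\eta\langle\xi_t,\theta-m_t\rangle}.$$

The first term is at most $-\eta D_t+4\eta^2D_t$, because $e^{-v}\le1-v+v^2/2$ for $v\ge0$. By (10), the log-concave moment bound applies to the second term once $\eta$ is below an absolute constant. That term is then at most $C\eta^2\|\xi_t\|_{\Sigma_t}^2$. Using (11), and decreasing the constant if necessary, we obtain

$$\mathbb E_t\log Z_t\le-\tfrac\eta2D_t+C\eta^2(r^\circ+\gamma+\lambda).\tag{12}$$

**Step 3: a lower bound on the normalizers.** By (7),

$$\prod_{t=1}^PZ_t=\mathbb E_{\theta\sim p_1}\exp\Big(-\eta\sum_{t=1}^P\big[\Delta(\theta)+\langle\xi_t,\theta-m_t\rangle\big]\Big).$$

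Restrict this integral to $(1-1/P)\theta^\circ+\Theta/P$. This set does not depend on the pairs and has $p_1$-mass $P^{-d}$. By convexity, $\Delta\le4/P$ on it. Jensen's inequality and (9) give

$$\mathbb E\sum_{t=1}^P\log Z_t\ge-d\log P-6\eta-2\eta P^{3/2}\gamma.\tag{13}$$

Combining (12) with (13), and using the convexity of $\Delta$, we find

$$\mathbb E\,\Delta(\hat\theta)\le\frac1P\sum_{t=1}^P\mathbb ED_t\le C\Big(\frac{d\log(eP)}{\eta P}+\sqrt P\,\gamma+\eta\,r^\circ\Big).$$

Choose $\eta=\alpha/C$, apply (6) and divide by $\varepsilon$. This proves (4).

**Step 4: implementation.** By (8), $\|a_t\|\le6/\sqrt\lambda$. Hence $-\log p_t$ is convex and $\mathrm{poly}(P)$-Lipschitz, and one forward solve evaluates it up to a constant.

The means and covariances in the algorithm are expectations of polynomially bounded quantities, and $\|S_t^{-1}\|\le P$. Log-concave sampling and Hoeffding's inequality therefore compute all $a_t$ and $m_t$ to accuracy $1/(P\sqrt d)$ with $\mathrm{poly}(d,P)$ work, except on an event of probability at most $1/P$.

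Couple the actual run with one in which failed estimates are replaced by exact values. Steps 1–3 apply to the latter run. The errors in the $m_t$ change $\Delta(\hat\theta)$ by at most $2/P$. Any two model risks differ by at most $8/\varepsilon$, so failures add at most $8/(\varepsilon P)$ to the expected risk. ∎

*Proof of Corollary 3.3.* In case (a), §2.2 gives $\gamma=\mathcal R^\circ=0$.

In case (b), take $\mathcal F=[-1,1]^{\mathcal Y}$ and $\rho(y)=(R\hat\nu(y)+1)/(R+|\mathcal Y|)$. Then

$$\mathbb E\gamma\le2\,\mathbb E\|\hat\mu-\mu\|_1+\mathbb E\|\hat\nu-\nu\|_1\le3P^{-3/2}.$$

Define the true potential $f^*$ on all of $\mathcal Y$ by (2). The density $\omega=e^{(f^*-u^*-c_{\theta^*})/\varepsilon}$ then satisfies $\mathbb E_\mu\,\omega(\cdot,y)=1$ for every $y$. By Jensen's inequality,

$$\mathcal R^\circ\le\mathcal R(\pi^{\theta^*,f^*})=\mathrm{KL}(\nu\|\rho)+\mathbb E_{x\sim\mu}\log\mathbb E_{y\sim\rho}\,\omega(x,y)\le\mathrm{KL}(\nu\|\rho).$$

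The binomial bound $\mathbb E(R\hat\nu(y)+1)^{-1}\le((R+1)\nu(y))^{-1}$ gives

$$\mathbb E\,\mathrm{KL}(\nu\|\rho)\le\log\mathbb E\sum_y\frac{\nu(y)^2}{\rho(y)}\le\log\frac{R+n}{R+1}\le P^{-3}.$$

Now apply (4) with $\alpha=1$.

On finite spaces the forward problem is a Lipschitz convex program over a cube. The ellipsoid method solves it to objective error $\zeta$ in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$. This adds $\zeta$ to the right sides of (5) and (6). For exponentially small $\zeta$, the effect on the sampler and the regression is within the tolerances of Step 4. ∎

### A.3. Transport Plans That Evaluate Branching Programs

In this section both marginals are uniform on a common set of $n$ vertices. For a permutation $\tau$, let $\pi^\tau$ be the uniform law on its graph, and let $c(\tau)=\sum_xc(x,\tau(x))$.

The next lemma is a form of the exponential convergence of entropic penalization (see Weed, 2018).

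**Lemma A.2.** *Let $\beta>0$. Suppose that a permutation $\sigma$ satisfies $c(\tau)-c(\sigma)\ge\beta\,\#\{x:\tau(x)\ne\sigma(x)\}$ for every permutation $\tau$. Then $\mathrm{TV}(\pi_c,\pi^\sigma)\le n^2e^{-\beta/\varepsilon}$.*

*Proof.* The matrix $M=n\pi_c$ is doubly stochastic. By the theorems of Birkhoff and Carathéodory, it is a mixture of at most $n^2$ distinct permutation matrices, with weights $w_\tau$.

Fix $\tau\ne\sigma$ and let $E=\{x:\tau(x)\ne\sigma(x)\}$. Since $\tau(E)=\sigma(E)$, the potentials cancel in the middle equality of

$$w_\tau^{|E|}\le\prod_{x\in E}M_{x,\tau(x)}=e^{-(c(\tau)-c(\sigma))/\varepsilon}\prod_{x\in E}M_{x,\sigma(x)}\le e^{-\beta|E|/\varepsilon}.$$

Thus $w_\tau\le e^{-\beta/\varepsilon}$. Sum over $\tau\ne\sigma$. ∎

**The gadget.** Take a branching program. Replace each terminal by a directed path of $L$ vertices, called a *tail*, and join the last vertex of each tail to the start node. For an input $w$, each vertex $x$ now has one successor $\mathrm{next}_w(x)$.

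Call the moves $x\to\mathrm{next}_w(x)$ *allowed*. Also allow $x\to x$ at every vertex except the start.

Every directed cycle of successor edges passes through the start, and the start cannot be fixed. Hence exactly one permutation of the gadget uses only allowed moves. It follows the computation on $w$, runs along the tail of the computed output, and fixes all other vertices.

The image of any tail vertex therefore reveals the output of the program, and depends on $w$ only through that output.

### A.4. Lower Bound for All Efficient Learners

*Proof of Theorem 3.5.*

**Step 1: parameters.** Let $k=\lceil N^{\kappa'}\rceil$, where $\kappa'>0$ is sufficiently small in terms of $a$, $b$, $\kappa$ and the polynomial $s$. Write $s=s(k)$ and put

$$W=2(k+1)^4,\qquad K=\Big\lfloor\frac d{kW}\Big\rfloor,\qquad L=\Big\lfloor\frac1{3kW\varepsilon}\Big\rfloor,\qquad n=\max\{3KL^2,\,6PLs\}.$$

For large $N$ we have $K\ge1$, $L\ge s$ and $n\le2^k$.

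Draw $K$ independent keys $w^1,\dots,w^K$, and concatenate them into $w\in\{\pm1\}^{Kk}$. For each $i\le K$ and $j\le L$, build a gadget $(i,j)$ that computes $F_j(w^i)$. Each gadget has at most $3L$ vertices. Add one-vertex gadgets, with $\mathrm{next}_w(x)=x$, until there are $n$ vertices. Let $\sigma$ be the unique permutation that uses only allowed moves.

**Step 2: a bilinear cost.** Give the vertices distinct names $\iota(v)\in\{\pm1\}^k$. In $\mathbb R^{k+1}$ define

$$\tilde y=(1,\iota(y)),\qquad q(v)=\tfrac12\big(k,-\iota(v)\big).$$

Then $\langle q(v),\tilde y\rangle$ is the Hamming distance between the names of $v$ and $y$. Let $q'(x)=q(x)+(1,0,\dots,0)$ at start nodes, and $q'(x)=q(x)$ elsewhere. Define

$$c(x,y)=\frac1W\,\langle q'(x),\tilde y\rangle\,\langle q(\mathrm{next}_w(x)),\tilde y\rangle.\tag{14}$$

This cost is zero on allowed moves and at least $1/W$ on all other pairs.

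Suppose that $x$ reads bit $i(x)$ of $w$ and has successors $x^+$ and $x^-$. At a vertex that reads no bit, put $x^+=x^-$ and choose $i(x)$ arbitrarily. With $e_0,\dots,e_{Kk}$ the standard basis of $\mathbb R^{Kk+1}$, set

$$\mathbf x=\frac{e_0\otimes q'(x)\otimes\big(q(x^+)+q(x^-)\big)+e_{i(x)}\otimes q'(x)\otimes\big(q(x^+)-q(x^-)\big)}{4(k+1)^2},$$

$$\mathbf y=\frac{\tilde y\otimes\tilde y}{(k+1)^2},\qquad A=\binom1w\otimes I_{(k+1)^2}.$$

Then (14) equals $\mathbf x^\top A\mathbf y$. Both vectors have $\ell_1$ norm at most $1$. Both embeddings are injective: the $e_0$ block of $\mathbf x$ determines $q'(x)$, and $\mathbf y$ determines $\tilde y$. Neither embedding depends on the keys, so the marginals reveal nothing about them. The matrix $A$ has $(Kk+1)(k+1)^4\le d$ entries, all in $[-1,1]$.

If a permutation differs from $\sigma$ on a gadget, some vertex of that gadget makes a move that is not allowed. Lemma A.2 thus applies with $\beta=1/(3LW)\ge k\varepsilon$. For $\pi^*=\pi_c$ it gives

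$$\mathrm{TV}(\pi^*,\pi^\sigma)\le n^2e^{-k}.\tag{15}$$

**Step 3: unpredictability.** First run the learner on $P$ pairs from $\pi^\sigma$. Fix a tail vertex $x$ of gadget $(i,j)$ and draw $\hat y\sim\hat\pi(\cdot|x)$.

Let $E$ be the event that the sampled source points avoid both the tails of gadget $(i,j)$ and all program nodes of the gadgets that use key $i$. There are at most $2L+Ls\le3Ls$ such vertices. Hence

$$\mathbb P(E)\ge1-3PLs/n\ge1/2.$$

The source points are uniform and independent of the keys, so conditioning on $E$ does not change the law of the keys.

On $E$, the entire sample can be computed from the source points, the other keys, and the bits $F_{j'}(w^i)$ with $j'\le L$ and $j'\ne j$. Guess that $F_j(w^i)$ is the label of the tail containing $x$ if $\hat y\ne x$, and the opposite label otherwise. This guess is correct whenever $\hat y=\sigma(x)$.

Suppose that $\mathbb P(\hat y=\sigma(x)\mid E)\ge2/3$. By averaging, we can fix the source points, the other keys and all random coins without lowering the success probability. This gives a predictor of size $N^{O(1)}=k^{O(1)}$, contrary to Assumption 3.4. For large $N$, every tail vertex therefore satisfies

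$$\mathbb P(\hat y\ne\sigma(x))\ge1/6.$$

**Step 4: the risk.** We have $H^2(\pi^\sigma,\hat\pi)\ge\hat\pi\{y\ne\sigma(x)\}$. There are $2KL^2$ tail vertices, so

$$\mathbb E\,H^2(\pi^\sigma,\hat\pi)\ge\frac{KL^2}{3n}=\min\Big\{\frac19,\frac{KL}{18Ps}\Big\}\ge k^{-B_0}\min\Big\{1,\frac d{\varepsilon P}\Big\},$$

where $B_0$ depends only on the polynomial $s$.

By (15), replacing $\pi^\sigma$ by $\pi^*$, both in the sample and in the loss, changes the expectation by $O(Pn^2e^{-k}+ne^{-k/2})$. This is smaller than every inverse power of $N$. Choose $\kappa'$ with $B_0\kappa'<\kappa$. The claimed bound then holds on average over the keys, and hence for some fixed keys. ∎

**Remark A.3 (Continuous marginals).** Halve all data vectors. This replaces $k$ by $k/4$ in the exponent of (15). Then spread each point uniformly over a cube of side $2^{-k}$. For large $N$ these cubes are disjoint and lie in the unit balls.

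The bilinear cost differs by $O(d2^{-k})$ from a cost that is constant on products of cubes, whose EOT plan is the spread version of the discrete plan. By (3), the two plans are superpolynomially close. Adding uniform noise to the inputs and rounding the outputs turns a learner for this instance into one for the discrete instance. Rounding does not increase Hellinger distance, so the lower bound carries over.

### A.5. NP-hardness

We use the following consequence of Håstad (2001). For 3-CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least one tenth of the clauses.

*Proof of Theorem 3.6.*

**Step 1: the instance.** Take such a formula with $d$ variables and $m$ clauses. Choose an integer $r$ with $(r+1)\kappa\ge2$. For a large integer $J_0$ depending only on $B$ and $\kappa$, set

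$$J=J_0(md)^B,\qquad L=J^r,\qquad \varepsilon=J^{-(r+1)}.$$

Then $\varepsilon^{-(1-\kappa)}\le L/J$.

For each clause, take the complete decision tree on its three variables, which has 15 vertices. Join each leaf to terminal $1$ if its assignment satisfies the clause, and to terminal $0$ otherwise. Attach tails of length $L$ as in §A.3. Each gadget has $V=15+2L\le3L$ vertices, and $n=mV$. Define the cost by the following table.

| Move | Value of $3c_\theta$ |
|---|---|
| Tree edge assigning $b\in\{\pm1\}$ to variable $i$ | $(1-b\theta_i)/2$ |
| Edge from a leaf to terminal $1$ | $1/2$ |
| Any other gadget edge, or a loop away from a start node | $0$ |
| Any other pair | $3$ |

This family satisfies Assumption 2.1.

On each gadget, a permutation either makes a move from the last row of the table or is one of eight cycles, indexed by the assignments $b\in\{\pm1\}^3$. In the units of the table, cycle $b$ costs

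$$\sum_i\frac{1-b_i\theta_i}2+\frac12\,1\{b\text{ satisfies the clause}\},\tag{16}$$

where the sum runs over the three variables of the clause. The cheapest cycle costs at most $2$. Hence an optimal permutation chooses a cheapest cycle in each gadget.

**Step 2: simulating the pairs.** Suppose that the formula has a satisfying assignment $\theta^*\in\{\pm1\}^d$, and let $\sigma$ follow it in every gadget. In the units of the table, $\sigma$ pays $1/2$ per gadget and every alternative pays at least $1$. Lemma A.2 applies with $\beta=1/(6V)$, so

$$\mathrm{TV}(\pi^*,\pi^\sigma)\le n^2e^{-J/18}.$$

Let $S$ be the set of tail vertices, and let $T=\{(x,\sigma(x)):x\in S\}$. We can write down $T$ without knowing $\theta^*$, because $\sigma$ advances along every tail with label $1$ and fixes every tail with label $0$. Moreover,

$$\mu(S^c)=15/V\le\varepsilon^{1-\kappa}.$$

Give the algorithm independent uniform samples from $T$. We compare their joint law with the law of the correct input.

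- In case (a), the total variation distance is at most $15P/V+Pn^2e^{-J/18}$, and $15P/V\le8d^B/J$.
- In case (b), it is $O(Pn^2e^{-J/18})$.

Both $P$ and $n$ are bounded by fixed polynomials in $J$. For large $J_0$, both distances are therefore below $1/10$. With probability greater than $1/2$, the algorithm returns $\hat\theta$ with $\mathrm{TV}(\pi_{\hat\theta},\pi^*)\le1/20$.

**Step 3: decoding.** Let $\hat w=\mathrm{sign}(\hat\theta)$, with ties broken arbitrarily, and let $\varphi$ be the fraction of clauses that $\hat w$ violates. Consider the gadget of such a clause. By (16), the cycle indexed by $\hat w$ is cheaper than every alternative by at least $1/6$ in the cost $c_{\hat\theta}$. This cycle contains no pair from $T$.

Write $\pi_{\hat\theta}$ as a mixture of permutations $\tau$. Since $\mathrm{KL}(\pi^\tau\|\mu\otimes\nu)=\log n$, optimality of the entropic plan gives

$$\mathbb E\,c_{\hat\theta}(\tau)-\min_{\tau'}c_{\hat\theta}(\tau')\le\varepsilon n\log n.$$

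The expected number of violated gadgets in which $\tau$ does not follow $\hat w$ is thus at most

$$6\varepsilon n\log n\le\frac{18\,m\log n}J\le\frac m{100}.$$

Consequently, for large $J_0$,

$$\pi_{\hat\theta}(T)\le\frac{2L}V(1-\varphi+0.01),\qquad \pi^*(T)\ge\frac{2L}V-0.001,\qquad \frac{2L}V\ge0.99.$$

If the two plans are within $1/20$ in total variation, these inequalities force $\varphi<1/10$.

Accept the formula exactly when $\hat w$ violates less than one tenth of its clauses. This polynomial-time test accepts satisfiable formulas with probability greater than $1/2$, and never accepts formulas of the other kind. Hence NP = RP. ∎
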